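# Online Tracking of Moving Hyperplanes With and Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unlabeled unit vectors that arrive near a union of at most $n$ moving hyperplanes in $\mathbb R^D$, given bounds $\delta$ on the drift per step and $\sigma$ on the noise. We construct a deterministic recursive identifier that outputs a nonzero homogeneous polynomial of degree $2n$. Each update is a convex program whose size is independent of time and polynomial in $M=\binom{n+D-1}{n}$. For $\delta+\sigma>0$, and with no excitation or separation assumption, the long-run average distance from the incoming points to the complex zero set of this polynomial is $O(n^2\sqrt D\,(n^2M\delta+\sigma))$. For fixed $n$ and $D$, this order is optimal among estimates of that degree. When a stored window of $S+1$ frames is exciting, the same identifier recovers the polynomial of the arrangement, and the normals away from intersections, with error proportional to $\sigma+S\delta$. The normal of an individually excited hyperplane is recovered at this rate at most of its points, even if other hyperplanes collide with it or carry no data.

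## 1 Introduction

Hyperplane clustering is the problem of fitting a union of hyperplanes to points whose memberships are unknown. In its online version the hyperplanes $\mathcal H_j(t)=b_j(t)^\perp\subset\mathbb R^D$, $j=1,\dots,n$, have time varying unit normals, and $D\ge2$. At each time $t\ge1$ we receive a *frame* $X(t)$ of between $1$ and $N$ unit vectors. We assume only that, for known $\delta,\sigma\in[0,1]$,

$$\|b_j(t)-b_j(t-1)\|\le\delta\ \text{ for all } j,\qquad \min_j|b_j(t)^\top x|\le\sigma\ \text{ for all } x\in X(t).\tag{1}$$

Generalized PCA [2] encodes the union by the polynomial $\prod_j b_j^\top x$, which has $M=\binom{n+D-1}{n}$ coefficients. Building on [3], Vidal [1] updates these coefficients by normalized gradient descent. His Theorem 1 assumes noiseless, persistently exciting data. It asserts exponential convergence for static hyperplanes and bounded errors for moving ones.

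Later work treats parts of problem (1). Semidefinite relaxations handle bounded noise for static models in batch form [4]. A single moving subspace can be tracked with explicit bounds, given excitation and a good initial estimate [5]. Guarantees without excitation exist for one drifting regression [6] and for a static symmetric mixture of two regressions [7]. Convex body chasing [8, 9] gives a prediction error linear in the drift for one regression vector. With several servers, convex chasing has a bounded competitive ratio on the line but not, for general requests, in the plane [10].

These results leave the moving case of [1] without a quantitative guarantee. The errors in [1] are differences of unit vectors, so they are bounded for any estimator. Moreover, its excitation condition fails when two static hyperplanes coincide or when one of them receives no data.

In this paper we replace Theorem 1 of [1] by three guarantees for a new identifier.

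- Without excitation, the average distance from new points to the complex zero set of the estimated polynomial is linear in $\delta$ and $\sigma$, with no logarithmic factor and a constant linear in $M$.
- Under the excitation condition of [1], the coefficients, and the normals away from intersections, have error proportional to $\sigma+S\delta$ after one window.
- Under an excitation condition on one hyperplane alone, the normal of that hyperplane is recovered at the same rate at most of its points.

The first is the main result. To our knowledge it is the first such bound for several hyperplanes in general dimension with an update of size polynomial in $M$. The price is a convex program in place of a gradient step. As in [1], the estimated polynomial need not factor into linear forms.

Several ingredients have precedents. We propagate an outer bound on the feasible parameters, as in set-membership identification [11], and we telescope Bregman divergences, as in [12]. Our potential is related to the multiscale volumes of [13] and the trace-square-root potential of [14], both used to search for one fixed vector. The new ingredients are a matrix polynomial that represents the arrangement at all scales and a Lipschitz bound for its potential (Lemma 2).

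## 2 Tracking a single hyperplane

This section shows why a new identifier is needed and motivates its form.

**The normalized gradient.** For $n=1$ and a unit data vector $x$, the identifier of [1] moves its estimate $\hat b$ along the sphere with velocity proportional to $-(\hat b^\top x)(x-(\hat b^\top x)\hat b)$. Let $D=3$, $\sigma=0$ and $\delta>0$. Present repeatedly a point $x$ orthogonal to both $b$ and $\hat b$, and rotate $b$ about $x$ until $b\perp\hat b$. The estimate does not move during this time.

Now hold $b$ fixed. Every later velocity is orthogonal to $b$, so $\hat b\perp b$ forever, however rich the later data are. The choice $x=\hat b$ puts every later point at distance $1$ from the estimated hyperplane. This happens for every gain and every initial estimate.

**A multiscale potential.** Represent the uncertainty about $b$ by a positive semidefinite matrix $G_0$, thought of as an average of matrices $bb^\top$. The quantity

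$$\pi\operatorname{tr}G_0^{1/2}=\int_0^\infty\log\det(I+\epsilon^{-2}G_0)\,d\epsilon$$

measures this uncertainty in units of length, which suits a drift measured in length. For several hyperplanes one could apply it to the polynomial coefficients, but it would then measure algebraic residuals. For the polynomial $(b^\top x)^n$, a residual $\delta$ corresponds to a distance $\delta^{1/n}$. We therefore add $\epsilon^2I$ to each linear factor before multiplying the factors.

## 3 Recursive tracking of a bounded number of moving hyperplanes

A *form* is a real homogeneous polynomial, and $Z(q)\subset\mathbb C^D$ is the complex zero set of $q$. If $q$ is a product of real linear forms, the distance from a real point to $Z(q)$ is its usual distance to the hyperplanes. Lemma 4 shows that $Z(q)$ has equally thin real neighborhoods in general, up to a constant. Throughout, $v\sim\mathcal N(0,I_D)$, angles are taken between lines, and $C$ denotes positive constants that depend only on $n$ and $D$.

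**Representing the hyperplanes with a matrix polynomial.** Let the rows of $\Pi$ be an orthonormal basis of the symmetric tensors in $(\mathbb R^D)^{\otimes n}$, and let $\nu(x)=\Pi x^{\otimes n}\in\mathbb R^M$ be the Veronese map. Then $p(x)=\prod_jb_j^\top x=c^\top\nu(x)$, where $c=\Pi(b_1\otimes\dots\otimes b_n)$.

A *state* is a tuple $G=(G_0,\dots,G_n)$ of positive semidefinite $M\times M$ matrices with $G_n=I$. We write

$$G[\epsilon]=\sum_{k=0}^n\epsilon^{2k}G_k,\qquad K_k(x)=\nu(x)^\top G_k\nu(x),\qquad K(x,\epsilon)=\sum_{k=0}^n\epsilon^{2k}K_k(x).$$

The *true state* $G^b$ of unit normals $b=(b_1,\dots,b_n)$ is defined by

$$G^b[\epsilon]=\Pi\Big(\bigotimes_{j=1}^n(b_jb_j^\top+\epsilon^2I)\Big)\Pi^\top.$$

It has $G_0=cc^\top$ and $K(x,\epsilon)=\prod_j\big((b_j^\top x)^2+\epsilon^2\|x\|^2\big)$.

We impose three kinds of convex constraints on states.

*Admissibility.* Define forms $U_k$ of degree $2n-2k$, depending linearly on $G_0$, by

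$$\mathbb E\big[\nu(x+\mathrm i\epsilon v)^*G_0\,\nu(x+\mathrm i\epsilon v)\big]=\sum_{k=0}^n\epsilon^{2k}U_k(x).\tag{2}$$

Odd powers of $\epsilon$ vanish because $v$ is symmetric. Let $\mathcal B$ be the set of states such that, for every $k$, $G_k\preceq\binom nkI$ and $\|x\|^{2k}U_k(x)-K_k(x)$ is a sum of squares. The case $k=n$ gives $1\le U_n=\mathbb EK_0(v)$. Hence $K_0\not\equiv0$ and $\operatorname{tr}G_0\ge1/C$ on $\mathcal B$.

*Fit.* A state *fits* a unit vector $x$ *within* $s$ if $K_0(x)\le s^2K_1(x)$.

*Motion.* We write $G\to G'$ if for each $k<n$ there is a matrix $Y_k$ such that

$$\begin{pmatrix}G_k&Y_k\\Y_k^\top&G_{k+1}\end{pmatrix}\succeq0,\qquad G_k'\preceq G_k+\delta(Y_k+Y_k^\top)+\delta^2G_{k+1}.\tag{3}$$

**Recursive identification of the state.** Fix integers $L,S\ge0$. Put $\epsilon_l=2^{-l}$ and $r=\sigma+S\delta$. Let the window $W(t)$ consist of the points of frames $\max(1,t-S),\dots,t$, with multiplicity. Our potential and its derivative at $\hat G$ in the direction $G-\hat G$ are

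$$\Phi(G)=\sum_{l=0}^L\epsilon_l\log\det G[\epsilon_l],\qquad \ell(\hat G,G)=\sum_{l=0}^L\epsilon_l\Big(\operatorname{tr}\big(\hat G[\epsilon_l]^{-1}G[\epsilon_l]\big)-M\Big).$$

Set $\mathcal C(0)=\mathcal B$. For $t\ge1$, let $\mathcal C(t)$ be the set of endpoints $G^{(n)}$ of chains $G^{(0)}\to\dots\to G^{(n)}$ in $\mathcal B$ such that

- (i) $\ell(\hat G(t-1),G^{(0)})\le2^{-L}$;
- (ii) $G^{(0)}$ fits every point of $X(t)$ within $\sigma+\delta$;
- (iii) $G^{(n)}$ fits every point of $W(t)$ within $r$.

For $t\ge0$, the estimate $\hat G(t)$ is any element of $\mathcal C(t)$ satisfying

$$\ell(\hat G(t),G)\le2^{-L}\quad\text{for all }G\in\mathcal C(t).\tag{4}$$

The set $\mathcal C(t)$ is compact and convex, so a maximizer of the concave function $\Phi$ on it satisfies (4). The tolerance allows inexact maximization. This is a determinant maximization problem [15] with $O(n^2M^2)$ variables, $O(n^2)$ matrix inequalities of order at most $2M$, $O(N(S+1))$ scalar inequalities and $L+1$ determinants. Only $\hat G(t)$ and $W(t)$ are stored.

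**Estimating the polynomial and the normals.** Put $f(x)=\hat G_0(t)^{1/2}\nu(x)$, and let $\nabla f$ be its Jacobian. The estimate of $p^2$ is $\hat q_t(x)=\nu(x)^\top\hat G_0(t)\nu(x)$. The estimate $\hat c(t)$ is a leading eigenvector of $\hat G_0(t)$. The normal $\hat b(x,t)$ at a point $x$ is a leading eigenvector of

$$\Gamma(x)=\mathbb E\big[\nabla f(x+rv)^\top\nabla f(x+rv)\big].$$

When $r=0$ and $\hat G_0(t)$ has rank one, this is the differentiation rule of [1, 2].

**Accuracy of the recursive identifier.** We score each estimate on the next frame, which it has not yet seen:

$$d(t)=\max_{x\in X(t)}\operatorname{dist}\big(x,Z(\hat q_{t-1})\big).$$

**Theorem 1.** *Assume (1). Then every $\mathcal C(t)$ is nonempty, every $\hat q_t$ is a nonzero form of degree $2n$, and the following hold.*

**(a) No excitation.** *There is an absolute constant $C_0$ such that, for all $t_0\ge0$ and $T\ge1$,*

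$$\frac1T\sum_{t=t_0+1}^{t_0+T}d(t)\le C_0\,n^2\sqrt D\,\Big(\frac{nM}T+n^2M\delta+\sigma+2^{-L}\Big).\tag{5}$$

**(b) Excitation of the arrangement.** *Suppose that at time $t$ the second smallest eigenvalue of $\Lambda=|W(t)|^{-1}\sum_{x\in W(t)}\nu(x)\nu(x)^\top$ is at least $\gamma^2$, where $\gamma>0$. Then $\sin\angle(\hat c(t),c(t))\le Cr/\gamma$. Moreover, every unit vector $x$ with $|b_j(t)^\top x|\le r$ and $g=\prod_{k\ne j}|b_k(t)^\top x|>0$ satisfies*

$$\sin\angle\big(\hat b(x,t),b_j(t)\big)\le\frac{Cr}{\gamma g}.$$

**(c) Excitation of one hyperplane.** *Let $r>0$, fix $j$ and $t$, and let $\bar x$ denote the orthogonal projection of $x$ onto $\mathcal H_j(t)$. Suppose that a nonempty set $X\subseteq W(t)$ lies within $r$ of $\mathcal H_j(t)$. Suppose also that for some $\gamma\in(0,1]$ and all forms $h$ of degree $n$ on $\mathcal H_j(t)$,*

$$\frac1{|X|}\sum_{x\in X}h(\bar x)^2\ge\gamma^2\|h\|^2,\tag{6}$$

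*where $\|h\|^2$ is the mean of $h^2$ on the unit sphere of $\mathcal H_j(t)$. Then for each $\eta\in(0,1)$ there is a cone in $\mathcal H_j(t)$, of relative solid angle at most $\eta$, such that*

$$\sin\angle\big(\hat b(x,t),b_j(t)\big)\le\frac{Cr}{\gamma\eta^n}$$

*for every unit vector $x$ within $r$ of $\mathcal H_j(t)$ whose projection lies outside this cone.*

Part (a) holds already with $S=0$. If $\delta+\sigma>0$, any $L\ge\log_2(1/(\delta+\sigma))$ absorbs its last term.

The hypothesis of (b) is a basis-free form of condition (15) of [1]. That condition bounds below by $\rho_1I$ the window sum of the matrices $\nu\nu^\top$, each written in an orthonormal basis of the complement of the current coefficient vector. Up to an orthogonal map, our $\nu$ multiplies the monomials of [1] by weights that are at least one. So for unit data and static hyperplanes, the condition gives $\gamma^2=\rho_1/(N(S+1))$ for all $t>S$. Without noise, recovery is then exact after one window. For moving hyperplanes, with bases that vary by at most $C\delta$ per step, $\gamma$ decreases by at most $CS\delta$. This affects only the constant in (b).

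The proof uses four lemmas. The first says that the true state satisfies the constraints.

**Lemma 1.** *Every true state $G^b$ lies in $\mathcal B$, and it fits within $s$ every unit vector $x$ with $\min_j|b_j^\top x|\le s$. If $b'$ is obtained from $b$ by moving one unit normal by at most $\delta$, then $G^b\to G^{b'}$.*

*Proof.* The matrix $G_k^b$ is a sum of $\binom nk$ compressions of orthogonal projections, so $G_k^b\preceq\binom nkI$. Since $|p(x+\mathrm i\epsilon v)|^2=\prod_j((b_j^\top x)^2+\epsilon^2(b_j^\top v)^2)$, we have

$$\|x\|^{2k}U_k-K_k=\sum_{|A|=k}\Big(\mathbb E\prod_{j\in A}(b_j^\top v)^2-1\Big)\|x\|^{2k}\prod_{j\notin A}(b_j^\top x)^2.$$

Frenkel's inequality [16] states that $\mathbb E\prod_j\xi_j^2\ge\prod_j\mathbb E\xi_j^2$ for centered jointly Gaussian real variables. The coefficients above are therefore nonnegative, and $G^b\in\mathcal B$. The claim about fit follows from $K_1(x)=\sum_j\prod_{k\ne j}(b_k^\top x)^2$ for unit $x$.

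The matrix $\Pi$ is invariant under permutations of the tensor factors, so we may assume $b_1'=b_1+\delta h$ with $\|h\|\le1$. Write $\bigotimes_{j\ge2}(b_jb_j^\top+\epsilon^2I)=\sum_k\epsilon^{2k}Q_k$, where $Q_k\succeq0$ and $Q_{-1}=Q_n=0$. Then

$$G_k^b=\Pi(b_1b_1^\top\otimes Q_k+I\otimes Q_{k-1})\Pi^\top.$$

Put $Y_k=\Pi(b_1h^\top\otimes Q_k)\Pi^\top$ and $V_k=\Pi(hh^\top\otimes Q_k)\Pi^\top$. We have $V_k\preceq G^b_{k+1}$ and $G_k^{b'}=G_k^b+\delta(Y_k+Y_k^\top)+\delta^2V_k$. The block matrix with diagonal blocks $\Pi(b_1b_1^\top\otimes Q_k)\Pi^\top$ and $V_k$, and upper right block $Y_k$, is positive semidefinite. Increasing its diagonal blocks to $G_k^b$ and $G_{k+1}^b$ gives (3). ∎

The next lemma is the central estimate. Bounding each scale separately would cost a factor $L+1$, and a monotonicity across scales removes it.

**Lemma 2.** *If $G\to G'$, then $\Phi(G')\le\Phi(G)+8nM\delta$.*

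*Proof.* We replace $G_k$ by $G_k'$ in the order $k=0,\dots,n-1$, and show that each replacement adds at most $8M\delta$. Let $A=(G_0',\dots,G_{k-1}',G_k,\dots,G_n)$ be the state before replacement $k$, and $A'$ the state after it. Write $A[\epsilon]=\epsilon^{2k}(P_\epsilon+\epsilon^2R_\epsilon)$, where

$$P_\epsilon=\sum_{m\le k}\epsilon^{2(m-k)}A_m\succeq G_k,\qquad R_\epsilon=\sum_{m>k}\epsilon^{2(m-k-1)}G_m\succeq G_{k+1}.$$

Here $R_\epsilon\succ0$ because $G_n=I$. The state $A'$ has the same $R_\epsilon$, and $P'_\epsilon=P_\epsilon+G_k'-G_k$.

Let $\kappa_i(\epsilon)$ and $\kappa_i'(\epsilon)$ be the square roots of the ordered eigenvalues of $R_\epsilon^{-1}P_\epsilon$ and $R_\epsilon^{-1}P'_\epsilon$. By (3), every vector $w$ satisfies

$$w^\top P'_\epsilon w\le\Big(\sqrt{w^\top P_\epsilon w}+\delta\sqrt{w^\top R_\epsilon w}\Big)^2.$$

The min–max principle gives $\kappa_i'\le\kappa_i+\delta$. It also shows that $\kappa_i(\epsilon)$ is nonincreasing in $\epsilon$, because $P_\epsilon$ is nonincreasing and $R_\epsilon$ is nondecreasing. Therefore

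$$\Phi(A')-\Phi(A)\le\sum_{i,l}\epsilon_l\log\frac{(\kappa_i(\epsilon_l)+\delta)^2+\epsilon_l^2}{\kappa_i(\epsilon_l)^2+\epsilon_l^2}=\sum_{i=1}^M\int_0^\delta\sum_{l=0}^L\frac{2z_l}{1+z_l^2}\,ds,$$

where $z_l=(\kappa_i(\epsilon_l)+s)/\epsilon_l$. By monotonicity, $z_{l+1}\ge2z_l$. Two geometric series then bound the inner sum by $2\sum_l\min(z_l,1/z_l)\le8$. ∎

The last two lemmas use an elementary fact. If $q$ has degree at most $2n$ and $s\mapsto q(x+su)$ has no complex root with $|s|<R$, then factoring gives

$$|q(x+su)|\le|q(x)|(1+|s|/R)^{2n}.\tag{7}$$

For the same reason, the coefficient of $s^k$ has modulus at most $\binom{2n}k|q(x)|R^{-k}$.

**Lemma 3.** *Let $G\in\mathcal B$, $\|x\|=1$ and $\epsilon>0$. If $K(x,\epsilon)\ge8K_0(x)$, then $\operatorname{dist}(x,Z(K_0))\le8n^2\sqrt D\,\epsilon$.*

*Proof.* Suppose that the distance $R$ is larger. In particular $K_0(x)>0$. Put $f=G_0^{1/2}\nu$ and $a=R/(2n)$. By (7), $\|f(x+su)\|^2\le eK_0(x)$ for real unit vectors $u$ and $s\in[-a,a]$.

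Bernstein's inequality [17, Chapter 4] states that a complex polynomial of degree at most $n$, bounded by $1$ on $[-a,a]$, has modulus at most $(|y|/a+\sqrt{1+y^2/a^2})^n\le e^{n|y|/a}$ at the point $\mathrm iy$. Apply it to $w^*f(x+su)$ for all complex unit vectors $w$, with $u=v/\|v\|$. This gives

$$\|f(x+\mathrm i\epsilon v)\|^2\le eK_0(x)\,e^{\beta\|v\|},\qquad\beta=\frac{4n^2\epsilon}R<\frac1{2\sqrt D}.$$

Now $\beta\|v\|\le\frac14+\|v\|^2/(4D)$ and $\mathbb Ee^{\|v\|^2/(4D)}=(1-\frac1{2D})^{-D/2}\le\sqrt2$. Admissibility yields

$$K(x,\epsilon)\le\mathbb E\|f(x+\mathrm i\epsilon v)\|^2\le\sqrt2\,e^{5/4}K_0(x)<8K_0(x),$$

a contradiction. ∎

**Lemma 4.** *Let $q$ be a nonzero polynomial of degree at most $2n$ on $\mathbb R^m$, $1\le m\le D$. In any real ball of radius $a$, the points within $\eta$ of $Z(q)$ occupy at most a fraction $C\eta/a$ of the volume.*

*Proof.* Fix a finite set $E$ of real unit vectors such that no nonzero form of degree at most $2n$ vanishes on all of $E$. By equivalence of norms, every form $h$ of degree $k\le2n$ satisfies $|h(w)|\le C\|w\|^k\max_{u\in E}|h(u)|$ for $w\in\mathbb C^m$.

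The real zeros of $q$ have volume zero. So let $q(x)\ne0$ and $q(x+w)=0$ with $\|w\|\le\eta$. Expand $q(x+\cdot)=q(x)+\sum_{k\ge1}h_k$ into forms. For some $k$ we have $|h_k(w)|\ge|q(x)|/(2n)$, and hence $|h_k(u)|\ge|q(x)|/(C\eta^k)$ for some $u\in E$. By the coefficient bound after (7), $s\mapsto q(x+su)$ has a root with $|s|\le C\eta$.

On a line parallel to $u$ where $q$ is not identically zero, such points $x$ lie in at most $2n$ intervals of length $2C\eta$. Apply Fubini's theorem and sum over $E$. ∎

*Proof of Theorem 1.* We first show by induction that $G^{b(t)}\in\mathcal C(t)$. The case $t=0$ is Lemma 1. For $t\ge1$, move the normals from $b(t-1)$ to $b(t)$ one at a time. By Lemma 1 this gives a chain in $\mathcal B$. Condition (i) follows from (4) and the induction hypothesis. Conditions (ii) and (iii) follow from (1) and Lemma 1. Finally, $\hat q_t\not\equiv0$ because $\hat G(t)\in\mathcal B$.

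*Part (a).* Write $\hat G=\hat G(t-1)$, and let $G$ be the first state of a chain that certifies $\hat G(t)\in\mathcal C(t)$. Let $\lambda_{li}$ be the eigenvalues of $\hat G[\epsilon_l]^{-1}G[\epsilon_l]$, and put

$$B(t)=\Phi(\hat G)-\Phi(G)+\ell(\hat G,G)=\sum_{l,i}\epsilon_l(\lambda_{li}-1-\log\lambda_{li}).$$

Every term of this sum is nonnegative. Condition (i) and $n$ applications of Lemma 2 give

$$B(t)\le\Phi(\hat G(t-1))-\Phi(\hat G(t))+8n^2M\delta+2^{-L}.\tag{8}$$

We claim that

$$d(t)\le128\,n^2\sqrt D\,s,\qquad s=\max\{6B(t),\ \sigma+\delta,\ 2^{-L}\}.\tag{9}$$

Since $0\in Z(\hat q_{t-1})$, we have $d(t)\le1$, so we may assume $s\le1/8$. Let $\epsilon$ be the smallest scale $\epsilon_l$ that is at least $s$. Then $\epsilon<2s$, and $8\epsilon$ is also a scale. At both scales every eigenvalue satisfies $\lambda-1-\log\lambda\le1/6$, and hence lies in $[1/2,2]$.

For $x\in X(t)$, condition (ii) gives $K_0(x)\le\epsilon^2K_1(x)$. Thus

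$$K(x,\epsilon)\le2\sum_{k\ge1}\epsilon^{2k}K_k(x)\le\tfrac1{32}K(x,8\epsilon).$$

Using hats for the forms of $\hat G$, we obtain

$$\hat K_0(x)\le\hat K(x,\epsilon)\le2K(x,\epsilon)\le\tfrac1{16}K(x,8\epsilon)\le\tfrac18\hat K(x,8\epsilon).$$

Lemma 3 at scale $8\epsilon$ proves (9).

On $\mathcal B$ we have $\epsilon^{2n}I\preceq G[\epsilon]\preceq(1+\epsilon^2)^nI$. Two values of $\Phi$ therefore differ by at most $nM\sum_l2^{-l}\log(1+4^l)\le5nM$. Summing (8) and substituting in (9) gives (5) with $C_0=128\cdot49$.

*Part (b).* We use the following fact here and in (c). If $A\succeq0$ is nonzero of order $m$, with leading unit eigenvector $\hat u$, then $A\succeq(\operatorname{tr}A/m)\hat u\hat u^\top$. Hence every unit vector $u$ satisfies

$$\sin^2\angle(\hat u,u)\le m\,\frac{\operatorname{tr}((I-uu^\top)A)}{\operatorname{tr}A}.\tag{10}$$

Note that $\gamma\le1$, since $\operatorname{tr}\Lambda=1$. Let $u$ be a unit eigenvector for the smallest eigenvalue of $\Lambda$, so that $I-uu^\top\preceq\Lambda/\gamma^2$. Both $\hat G(t)$ and $G^{b(t)}$ lie in $\mathcal B$ and satisfy (iii). Since $K_1\le n$ on unit vectors, both satisfy

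$$\operatorname{tr}((I-uu^\top)G_0)\le nr^2/\gamma^2,\qquad\operatorname{tr}G_0\ge1/C.$$

By (10), both $\hat c(t)$ and $c=c(t)$ make an angle at most $Cr/\gamma$ with $u$. This proves the first bound.

For the second bound we may assume that $r/(\gamma g)$ is below a small constant, since it is otherwise trivial. The estimates above give $\hat G_0(t)^{1/2}=ac^\top+E$, where $a=\hat G_0(t)^{1/2}c/\|c\|^2$ and $\|E\|_F\le Cr/\gamma$. It follows that $1/C\le\|a\|\le C$. The product rule gives $\nabla p(x)=\pm g\,b_j^\top$ up to an error $Cr$. Thus $\nabla f(x+rv)$ differs from $\pm g\,ab_j^\top$ by at most $Cr/\gamma$ in root mean square. Consequently

$$\operatorname{tr}((I-b_jb_j^\top)\Gamma(x))\le Cr^2/\gamma^2,\qquad\operatorname{tr}\Gamma(x)\ge g^2/C,$$

and (10) applies.

*Part (c).* We may assume that $r/\gamma$ is below a small constant, and in particular that $r\le1/2$. Write $b=b_j(t)$ and $\mathcal H=b^\perp$. For $y\in\mathcal H$ expand

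$$f(y+sb)=\sum_{k=0}^ns^kf_k(y),$$

where $f_k$ is a vector of forms of degree $n-k$. Let $a_k^2$ be the mean of $\|f_k\|^2$ on the unit sphere of $\mathcal H$, and put $F^2=\sum_{k\ge1}r^{2k-2}a_k^2$. By equivalence of norms, $f_k$ and its first two derivatives are bounded at $y$ by $Ca_k(1+\|y\|)^n$. Hence for $x\in X$, with $\triangle$ the Laplacian,

$$\|f(x)-f_0(\bar x)\|\le CrF,\qquad\|\nabla f(x)\|_F+r\|\triangle f(x)\|\le C(a_0+F).$$

Expanding (2) gives $U_1=\|\nabla f\|_F^2-f^\top\triangle f$. Condition (iii) and admissibility give $\|f(x)\|^2\le r^2U_1(x)$, and so

$$\|f(x)\|\le r\|\nabla f(x)\|_F+r^2\|\triangle f(x)\|\le Cr(a_0+F).$$

Applying (6) to the coordinates of $f_0$ yields $\gamma a_0\le Cr(a_0+F)$. Since $r/\gamma$ is small, $a_0\le CrF/\gamma$. In particular $F>0$, because $f\not\equiv0$.

Now let $x$ be any unit vector with $|b^\top x|\le r$. Write $x+rv=(\bar x+r\bar v)+r\xi b$. The vector $(\xi,\bar v)$ is Gaussian, with identity covariance and mean of norm at most one. Differentiating along $\mathcal H$ gives

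$$\operatorname{tr}((I-bb^\top)\Gamma(x))\le C(a_0+rF)^2\le Cr^2F^2/\gamma^2.$$

The derivative along $b$ is $\sum_{k\ge1}k(r\xi)^{k-1}f_k(\bar x+r\bar v)$. As a polynomial in $(\xi,\bar v)$, it has degree less than $n$, and the monomial $\xi^{k-1}$ has coefficient $kr^{k-1}f_k(\bar x)$. The density of $(\xi,\bar v)$ is at least $1/C$ on the unit ball. Equivalence of norms therefore gives

$$b^\top\Gamma(x)b\ge\frac{F^2\omega(\bar x)}C,\qquad\omega(y)=F^{-2}\sum_{k\ge1}r^{2k-2}\|y\|^{2k}\|f_k(y)\|^2.$$

By (10), $\sin\angle(\hat b(x,t),b)\le Cr/(\gamma\sqrt{\omega(\bar x)})$ whenever $\omega(\bar x)>0$.

The form $\omega$ has degree $2n$ and mean one on the unit sphere of $\mathcal H$, so it is at least one somewhere on that sphere. By (7), $\omega(y)\ge(\eta'/3)^{2n}$ for every unit $y$ at distance at least $\eta'\in(0,1)$ from $Z(\omega)$. Since $Z(\omega)$ is a cone, the cone over the remaining unit vectors meets the unit ball only within distance $\eta'$ of $Z(\omega)$. By Lemma 4 its relative solid angle is at most $C\eta'$. Take $\eta'=\eta/C$ and use $\|\bar x\|\ge1/2$. ∎

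**Segmentation of the points.** Let $\alpha$ be the smallest angle between two distinct hyperplanes. Consider the points for which (b) or (c) gives an angular error below $\alpha/4$. Two such points belong to the same hyperplane exactly when their estimated normals make an angle below $\alpha/2$.

---

**Algorithm 1 (Multiscale recursive identifier)**

**Initialization.** Maximize $\Phi$ over $\mathcal B$ to obtain $\hat G(0)$.

**For each $t\ge1$:**

1. Read $X(t)$ and update the window $W(t)$.
2. Maximize $\Phi$ over $\mathcal C(t)$, to the accuracy (4), to obtain $\hat G(t)$.
3. Output $\hat q_t$, $\hat c(t)$ and the normals $\hat b(x,t)$ for $x\in X(t)$.

---

## 4 Recursive tracking when hyperplanes appear, vanish or jump

Model (1) allows a hyperplane to carry no data, so $n$ need only be an upper bound. A new hyperplane may, however, appear far from the one it replaces, and a frame may contain outliers. We handle both with a *reset*. If $\mathcal C(t)$ is empty, we empty the window and restart Algorithm 1, treating $t$ as time zero.

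**Corollary 1.** *Suppose that (1) fails at no more than $J$ of the times $1,\dots,T$. Then there are at most $J$ resets, and (5) holds for $t_0=0$ with $nM/T$ replaced by $(J+1)nM/T$.*

*Proof.* By Theorem 1, a reset can occur only if (1) has failed since the previous start. So there are at most $J$ resets. Inequalities (8) and (9) use only the existence of a feasible chain, and hence hold at every time without a reset. Sum them over each of the at most $J+1$ runs, and use $d(t)\le1$ at the resets. ∎

Resets also remove the need to know $\delta$ and $\sigma$ in (a). Start with the guess $2^{-L}$ for both, and double it at each reset. Under (1), resets stop once the guess reaches $\max(\delta,\sigma)$. There are thus at most $L$ resets, and the guess never exceeds $\max(2\delta,2\sigma,2^{-L})$. The same summation bounds the average of $d(1),\dots,d(T)$ by

$$O\Big(n^3\sqrt D\,M\Big(\frac{L+1}T+n(\delta+\sigma+2^{-L})\Big)\Big).$$

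## 5 Optimality and an application

**A lower bound.** For fixed $n$ and $D$, the order $\delta+\sigma$ in (5) cannot be improved.

**Proposition 1.** *There is a random sequence satisfying (1), with $N=1$, on which every online rule that outputs nonzero forms of degree between $1$ and $2n$ has $\mathbb E\,d(t)\ge(\delta+\sigma)/C$ for all $t$. The rule may be randomized.*

*Proof.* Let $a=\max(\delta,\sigma)/2$, which we may assume positive, and fix a unit vector $x(0)\in\mathcal H_1(0)$. We take $x(t)=w/\|w\|$, where $w$ is drawn uniformly from a ball of radius $a$ centered at a unit vector. Then $x(t)$ is within $2a$ of the center.

If $\delta\ge\sigma$, center the ball at $x(t-1)$, and apply to all normals the plane rotation taking $x(t-1)$ to $x(t)$. Otherwise center it at $x(0)$ and keep the normals fixed. In both cases (1) holds.

The form $\hat q_{t-1}$ is chosen before $w$. By Lemma 4, $\operatorname{dist}(w,Z(\hat q_{t-1}))\ge a/C$ with conditional probability at least $1/2$. The zero set is a cone and $\|w\|\le3/2$, so the claim follows. ∎

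**Switched regression with drifting modes.** When the hyperplanes are graphs, the estimated polynomial gives $n$ real predictions. Suppose that

$$\min_{j\le n}|y(t)-\theta_j(t)^\top u(t)|\le\sigma,\qquad\|\theta_j(t)\|\le1,\qquad\|\theta_j(t)-\theta_j(t-1)\|\le\delta,$$

where the $u(t)\in\mathbb R^{D-1}$ are arbitrary unit vectors. Shorter regressors can be padded with one extra coordinate.

**Corollary 2.** *In this model, a variant of Algorithm 1 of the same size produces $n$ real numbers $\hat y_k(t)$ from $u(t)$ and the past, such that*

$$\frac1T\sum_{t=1}^T\min_k|y(t)-\hat y_k(t)|=O\Big(n^2\Big(\frac{nM}T+n^2M\delta+\sigma+2^{-L}\Big)\Big)$$

*with an absolute implied constant.*

*Proof.* Let $b_j$ and $x$ be the normalizations of $(-\theta_j,1)$ and $(u,y)$. They satisfy (1), and $1\le\|(u,y)\|\le\sqrt5$. In (2), replace the Gaussian vector by $v=\pm\sqrt2\,e_D$ with a uniform sign. Since $(b_j^\top v)^2\ge1$, Lemma 1 still holds for these normals.

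Admissibility now gives $2^nK_0(e_D)\ge1$. Hence $y\mapsto\hat q_{t-1}(u(t),y)$ is nonnegative and has degree exactly $2n$. Its roots form $n$ conjugate pairs, counted with multiplicity. Let the $\hat y_k(t)$ be their real parts.

In the proof of Lemma 3, take $R$ to be the least modulus of a root of $s\mapsto K_0(x+se_D)$. If $R>8n^2\epsilon$, that proof gives $K(x,\epsilon)\le e^{1+1/\sqrt2}K_0(x)<8K_0(x)$. So the lemma holds with the conclusion $R\le8n^2\epsilon$. Since $K(x,3)\ge9$ and $K_0(x)\le1$, we always have $R\le24n^2$.

Use this bound in place of $d(t)\le1$ in the proof of (9). With $s$ as defined there, we get $R\le192n^2s$. By homogeneity, $\min_k|y(t)-\hat y_k(t)|\le\sqrt5R$. Summing (8) completes the proof. ∎

## 6 Conclusions

For fixed $n$ and $D$, a union of moving hyperplanes can be followed by a polynomial of degree $2n$ with average error of the optimal order $\delta+\sigma$, using bounded memory and no excitation. When the data are exciting, the same identifier recovers the parameters with error proportional to $\sigma+S\delta$. We have not shown that the dependence on $n$ and $D$ is optimal, and we have not tested the method numerically. We do not know whether the same accuracy is possible at the cost of a gradient step.
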